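# The Price of Drift in Credal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Credal learning theory bounds the risk of a model when the data distribution is known to lie in a closed convex set, called a credal set. We ask how much of what can be learned from i.i.d. data survives when the distribution drifts inside that set. We construct a credal set whose minimax excess risk is of order $n^{-1/2}$ for i.i.d. data and $n^{-1/4}$ under drift. This is the largest possible loss in the exponent. For a finite hypotheses space $\mathcal H$, convexity limits the damage. Replacing $m$ i.i.d. observations by $n$ drifting ones multiplies the excess risk by at most order $\log\log|\mathcal H|/\log(n/m)$, up to a lower-order term, for $n$ in an explicit range between $m$ and $m^2$. A second construction shows that this factor is necessary. Both lower bounds hold for binary classification, with one hypothesis labelling all the drifting data correctly.

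## 1 Introduction

In supervised learning one selects a model $h:\mathcal X\to\mathcal Y$ from a hypotheses space $\mathcal H$ on the basis of observations $z=(x,y)$. Under a distribution $P$, the model is judged by its expected risk $L_P(h)\doteq\mathbb E_P[l(z,h)]$, where $l(z,h)\doteq\mathbb I[y\ne h(x)]$ is the zero-one loss. Its *excess risk* is $L_P(h)-\inf_{h'\in\mathcal H}L_P(h')$. Classical bounds on the excess risk depend on $\log|\mathcal H|$ or on the VC dimension, and use no knowledge of $P$.

Caprio, Sultana, Elia and Cuzzolin [4] propose to supply such knowledge through a *credal set* $\mathcal P$, a closed convex set of distributions that contains $P$. They put forward two benefits: the set can tighten the classical bounds, and it can accommodate a distribution that changes during sampling. Their Corollaries 4.4, 4.8 and 4.12 allow one change within $\mathcal P$, and give bounds of the same order as in the i.i.d. case when the two segments have comparable lengths.

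Can both benefits be kept when the distribution changes at every step? There is reason to hope so. By convexity, the average of the drifting distributions belongs to $\mathcal P$, so a credal learner already has to cope with it. Moreover, the classical bounds remain valid under drift. We show that the improvement over those bounds need not remain valid, and we determine how much of it can be lost.

**Contributions.** We compare the best possible learners with and without drift.

1. *Finite hypotheses spaces.* For every credal set, drift costs at most doubly logarithmic factors in $|\mathcal H|$, in the sample size and in the risk (Theorem 4.1). A construction with matching order shows that the worst-case factor in the risk is $\Theta(\log\log|\mathcal H|/\log(n/m))$ in an explicit range (Theorem 4.3 and Corollary 4.4).
2. *Infinite hypotheses spaces.* For every $\alpha\in(0,1/2]$, drift can turn the minimax rate $n^{-\alpha}$ into $n^{-\alpha/2}$, and no larger loss is possible (Theorem 4.6). At VC dimension of order $d$, a credal set can reduce the i.i.d. sample complexity to $O(\sqrt d)$ while leaving it at order $d$ under drift (Theorem 4.7).

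**Paper outline.** Section 2 reviews earlier work and Section 3 defines the two minimax risks. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Related Work

Venkatesh et al. [20] study credal sets that separate covariate uncertainty from label uncertainty. They prove that the diameter term in [4] is unavoidable, up to a constant, when training and evaluation use different distributions. We evaluate on the distributions that generated the data, so that obstruction does not arise.¹

Bounds based on uniform convergence extend to independent, non-identically distributed data; see Mohri and Muñoz Medina [16]. So do the tests between two convex sets of Le Cam [14] and Birgé [1]. For two convex sets, even an adaptive adversary leaves the optimal error exponents unchanged [3]. The closest general comparison we know is that of Chen and Rakhlin [5]. For metric-like losses, they give lower bounds for stationary environments and upper bounds for changing ones. The two differ in sample size by the logarithm of the number of constraint sets, up to further logarithms. With one constraint set per hypothesis, this is a factor of $\log|\mathcal H|$. Their setting also covers interaction and adaptive adversaries. In ours, the dependence turns out to be doubly logarithmic.

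Garg et al. [11] show that uniformity testing needs quadratically more data when each observation comes from a different source, whereas learning the average distribution does not. The alternative in their test is not convex. In credal learning the model is convex, and so is the set of distributions for which a given hypothesis is nearly optimal. To our knowledge, no separation was known under these conditions. Dughmi et al. [7] compare transductive and i.i.d. learning, a related question without distributional constraints.

Several of our tools are borrowed. Passing to a prior and tracking information about the optimal decision comes from [13, 18], and its combination with convex hulls appears in [9]. Using the chain rule to find a nearly uninformative observation is the correlation rounding argument [17]. What we add is the repeated use of an i.i.d. learner to compress the comparator. Our examples build on secret sharing: polynomial and ramp schemes [2, 19] in Theorem 4.3, and the scheme of Ito, Saito and Nishizeki [12] in Theorems 4.6 and 4.7. Their learners use sample compression [15]. The main difficulty is to keep the entire convex hull learnable.

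¹ We do not use the bounds of [4]. Theorem 4.9 there needs a further assumption, because Rademacher complexity need not be maximized at an extreme point. If $\mathcal P$ contains all distributions on $\mathbb N\times\{0,1\}$, its extreme points are point masses. They have complexity at most $n^{-1/2}$ even for classes of infinite VC dimension.

## 3 Credal Learning under Drift

Throughout, $\mathcal X\times\mathcal Y$ and $\mathcal H$ are countable, logarithms are natural, and $[n]\doteq\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants. Learners know $\mathcal P$, may be randomized, and return elements of $\mathcal H$.

### 3.1 Two Minimax Risks

With $m$ i.i.d. observations from an unknown $P\in\mathcal P$, the best achievable guarantee is

$$
\mathcal E^{\rm iid}_m\doteq\inf_{\hat h}\ \sup_{P\in\mathcal P}\Big\{\mathbb E L_P(\hat h)-\inf_{h\in\mathcal H}L_P(h)\Big\}.
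$$

Under drift, the $n$ observations are independent and the $i$-th has law $P_i\in\mathcal P$. In the language of imprecise probability, we pass from repetition independence to strong independence [6].

The drift corollaries of [4] fit one model per segment and evaluate it on that segment's distribution. Accordingly, we allow one model $\hat h_i$ per step, each depending on all the data. With $\bar P\doteq\frac1n\sum_iP_i$, let

$$
\mathcal E^{\rm dr}_n\doteq\inf_{\hat h_1,\dots,\hat h_n}\ \sup_{P_1,\dots,P_n\in\mathcal P}\Big\{\frac1n\sum_{i=1}^n\mathbb E L_{P_i}(\hat h_i)-\inf_{h\in\mathcal H}L_{\bar P}(h)\Big\}.
$$

Taking all the $P_i$ equal shows that $\mathcal E^{\rm dr}_n\ge\mathcal E^{\rm iid}_n$.

### 3.2 The Birthday Bound and the Role of Convexity

A bound in the other direction follows from the standard comparison of sampling with and without replacement [10].

**Proposition 3.1.** *If $n\ge m^2$, then $\mathcal E^{\rm dr}_n\le(1+m^2/n)\,\mathcal E^{\rm iid}_m$.*

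The only advantage of i.i.d. data from $\bar P$ is that they sometimes visit the same source $P_i$ twice.

**Numerical example.** Let $a$ be a secret bit. Each of $n=10^4$ sources holds a random pad bit $w_i$ and emits $(i,\,t,\,w_i+ta \bmod 2)$, where $t$ is a fresh fair bit. One observation from each source reveals nothing about $a$. By contrast, $500$ i.i.d. observations from the average contain about six pairs with equal $i$ and opposite $t$, and each such pair reveals $a$.

This example does not survive taking the convex hull. A credal set containing these sources also contains their averages over the pads, and those carry no information about $a$. A separation for credal sets must deal with every such mixture.

## 4 Bounds on the Price of Drift

### 4.1 Finite Hypotheses Space

Averaging out the pads is an instance of a general principle.

**Theorem 4.1.** *Let $\mathcal P$ be any credal set and let $\mathcal H$ be finite. For all integers $k\ge0$ and $m,b\ge1$, and all $n\ge(k+1)b$,*

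$$
\mathcal E^{\rm dr}_n\le k\,\mathcal E^{\rm iid}_m+\sqrt{\Big(\frac mb\Big)^k\,\frac{\log|\mathcal H|}{2b}}.
$$

*If the learner must use the same model at all steps, the bound holds with an additional term $(k+1)b/n$.*

For $k=0$ and $b=n$, this is the classical bound $\sqrt{\log|\mathcal H|/(2n)}$. Each use of the i.i.d. learner divides the complexity $\log|\mathcal H|$ by $b/m$, at the cost of one copy of that learner's excess risk.

**Corollary 4.2.** *Let $3\le|\mathcal H|<\infty$ and $k=\lceil\log\log|\mathcal H|\rceil$. If $n\ge3(k+1)m$, then $\mathcal E^{\rm dr}_n\le k\,\mathcal E^{\rm iid}_m+m^{-1/2}$.*

The next result shows that the accumulation of $k$ errors cannot be avoided by any learner.

**Theorem 4.3.** *Let $k,r,m,n$ be positive integers with $2r\le m\le n$. There are a finitely generated credal set and a class $\mathcal H$ of binary classifiers such that*

$$
\log|\mathcal H|\le3n\log(2n)\Big(\frac{2n}r\Big)^{k-1},\qquad \mathcal E^{\rm dr}_n\ge\frac14-\frac1{2\sqrt n},
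$$

*and*

$$
\mathcal E^{\rm iid}_m\le\frac1{4k}+C\left(\frac{\sqrt{nr}}m+\frac1r+\sqrt{\frac{kr\log(em/r)}m}\right).
$$

The construction has $k$ layers of pads, each hiding all the layers below it. Every layer accounts for an equal share of the risk. If a mixture averages out a layer, then the best hypothesis cannot predict that layer either. If the layer stays fixed, repeated visits to sources reveal everything below it. An i.i.d. learner therefore loses about one layer, whichever mixture it faces. Under drift, all $k$ layers are lost.

To compare the two theorems, consider the smallest i.i.d. risk that is compatible with failure under drift:

$$
\epsilon_\star(m,n,M)\doteq\inf\big\{\mathcal E^{\rm iid}_m(\mathcal P,\mathcal H):\ |\mathcal H|\le M,\ \ \mathcal E^{\rm dr}_n(\mathcal P,\mathcal H)\ge1/5\big\}.
$$

**Corollary 4.4.** *There is a universal constant $C_0$ with the following property. Let $m,n\ge2$, let $\log M\ge n^2$, and put $\Lambda\doteq\log\log M$. If $C_0\Lambda^2m\le n\le m^2/(C_0\Lambda^3)$, then*

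$$
c\,\frac{\log(n/m)}{\log\log M}\ \le\ \epsilon_\star(m,n,M)\ \le\ C\,\frac{\log(n/m)}{\log\log M}.
$$

When all the parameters are polynomially related, the optimal factor is determined to within about a factor of two.

**Corollary 4.5.** *Fix $1<\beta<2$ and $\zeta>\beta$, and put $\omega\doteq(\zeta-\beta)/(\beta-1)$. Let $\kappa$ be the infimum of the constants $a\geq0$ for which*

$$
\mathcal E^{\rm dr}_{\lfloor m^\beta\rfloor}\le a\,\mathcal E^{\rm iid}_m+o(1)\qquad(m\to\infty)
$$

*holds uniformly over all credal sets and all classes with $\log|\mathcal H|\le m^\zeta$. Then $\lceil\omega/2\rceil\le\kappa\le\lfloor\omega\rfloor+1$.*

Thus, with $m^{1.99}$ drifting observations the factor grows without bound as $\zeta$ increases. With $m^{2.01}$ observations it is at most one, by Proposition 3.1.

### 4.2 Infinite Hypotheses Space

Without a bound on $|\mathcal H|$, a single credal set can attain the birthday bound, up to a constant, at every sample size.

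**Theorem 4.6.** *For every $\alpha\in(0,1/2]$, there are a credal set and a class of binary classifiers such that, for all $n\ge1$,*

$$
c\,n^{-\alpha}\le\mathcal E^{\rm iid}_n\le C\,n^{-\alpha}
\qquad\text{and}\qquad
c\,n^{-\alpha/2}\le\mathcal E^{\rm dr}_n\le C\,n^{-\alpha/2}.
$$

Here two observations from one source can reveal the secret together with all of its pads. A default hypothesis handles the mixtures in which no secret has substantial weight.

One might hope to replace $\log|\mathcal H|$ by the VC dimension in Theorem 4.1, as one can in the classical bound. The same construction rules this out.

**Theorem 4.7.** *For every $d\ge1$, there are a finitely generated credal set and a class of binary classifiers with VC dimension between $d$ and $3d+1$ such that*

$$
\mathcal E^{\rm iid}_m\le C\Big(\frac{\sqrt d}m+\frac1{\sqrt m}\Big)\ \text{ for all }m,
\qquad
\mathcal E^{\rm dr}_n\ge\frac3{32}\ \text{ for all }n\le d.
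$$

At a small constant accuracy, this credal set reduces the i.i.d. sample complexity to $O(\sqrt d)$. Under drift, order $d$ observations are necessary, which is what empirical risk minimization needs without any knowledge of $\mathcal P$.

In Theorems 4.3, 4.6 and 4.7, the hard sequence $P_1,\dots,P_n$ is labelled without noise by a single element of $\mathcal H$. Only the distribution of the inputs drifts. The lower bounds on $\mathcal E^{\rm dr}_n$ also hold for learners that may return classifiers outside $\mathcal H$.

## 5 Conclusions

A credal set can improve on the classical bounds, but the improvement need not withstand drift inside the same set. In general, drift can square the sample complexity. For finite hypotheses spaces, its cost is doubly logarithmic in the number of hypotheses.

**Limitations.** (i) The sequence $P_1,\dots,P_n$ is fixed before the data are drawn. (ii) Theorem 4.1 proves that a learner exists and gives no efficient algorithm. (iii) The matching bounds of Corollary 4.4 are established only in the stated range. (iv) Our examples are worst-case constructions, and particular credal models may behave better.

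**Future work.** We leave open the exact value of $\kappa$ in Corollary 4.5, and the price of drift that reacts to past observations. It would also be useful to determine the price for the contamination and belief function models of [4].

## References

[1] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

[2] G. R. Blakley and C. Meadows. Security of ramp schemes. *CRYPTO*, 1984.

[3] F. Brandão, A. Harrow, J. Lee and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 66, 2020.

[4] M. Caprio, M. Sultana, E. G. Elia and F. Cuzzolin. Credal learning theory. *NeurIPS*, 2024. arXiv:2402.00957.

[5] F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

[6] I. Couso, S. Moral and P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk, Decision and Policy*, 5, 2000.

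[7] S. Dughmi, Y. H. Kalayci and G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.

[8] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[9] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[10] D. Freedman. A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.*, 72, 1977.

[11] S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

[12] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[13] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

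[15] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.

[19] A. Shamir. How to share a secret. *Commun. ACM*, 22, 1979.

[20] V. Venkatesh, E. Hüllermeier, B. Bischl and M. Rezaei. Structured credal learning. arXiv:2603.14070, 2026.

## Appendix A: Proofs

### Proof of Proposition 3.1

An i.i.d. sample of size $m$ from $\bar P\in\mathcal P$ can be generated by choosing $m$ independent uniform indices in $[n]$ and drawing afresh from the corresponding sources. The indices are distinct with probability at least $1-m^2/(2n)$. Given this event, the sample has the law of $m$ drifting observations selected without replacement.

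Run any i.i.d. learner on such a selection, and use its output at every step. Excess risk under $\bar P$ is nonnegative, so conditioning increases its expectation by a factor of at most $(1-m^2/(2n))^{-1}\le1+m^2/n$. ∎

### Proof of Theorem 4.1

**Step 1: passing to a prior.** We use the following case of Fan's minimax theorem [8]. If $F$ is defined on the product of a compact convex set and a convex set, is affine in each argument, and is continuous in the first, then $\min\sup F=\sup\min F$.

A drift learner specifies a distribution on $\mathcal H$ for every step and every dataset. These specifications form a compact convex product of simplices. The risk under a fixed sequence is affine, and it is continuous by dominated convergence. It therefore suffices to bound the Bayes excess risk under each finitely supported prior on $\mathcal P^n$. The same compactness gives an i.i.d. learner $A$ that attains $\epsilon\doteq\mathcal E^{\rm iid}_m$.

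Draw a sequence from the prior and permute it uniformly, obtaining $Q_1,\dots,Q_n$. Let $Z_1,\dots,Z_n$ be the corresponding observations. Let $U_0$ minimize $L_{\bar P}$, with ties broken in a fixed order. The joint law of $U_0$ and the pairs $(Q_i,Z_i)$ is invariant under permutations of the pairs.

For $t<n$, call a random hypothesis $U$ *$t$-admissible* if it is a function of $U_0$, of $Z_{\le t}$, and of auxiliary randomness independent of $(Q_i,Z_i)_{i\le n}$. For such a $U$, symmetry shows that

$$
v(U)\doteq\mathbb E\,l(Z_n,U)=\mathbb E\,l(Z_i,U)=\mathbb E L_{Q_i}(U)\qquad\text{for all }i>t.
$$

In particular, $v(U_0)=\mathbb E\min_hL_{\bar P}(h)$. Write $\Phi_t(U)\doteq I(U;U_0\mid Z_{\le t})$ for the conditional mutual information. Then $\Phi_0(U_0)\le\log|\mathcal H|$.

**Step 2: finding a nearly uninformative observation.** Let $U$ be $t$-admissible, with $t+b\le n$. Given $(U_0,Z_{\le t})$, the hypothesis $U$ is independent of the later observations. The chain rule and data processing give

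$$
\sum_{\tau=t}^{t+b-1}I(U;Z_{\tau+1}\mid Z_{\le\tau})=I(U;Z_{t+1},\dots,Z_{t+b}\mid Z_{\le t})\le\Phi_t(U).
$$

Hence some deterministic $\tau\in\{t,\dots,t+b-1\}$ satisfies

$$
I(U;Z_{\tau+1}\mid Z_{\le\tau})\le\Phi_t(U)/b.\tag{1}
$$

**Step 3: compressing the comparator.** The conditional law of $Z_{\tau+1}$ given $(U,Z_{\le\tau})$ is

$$
\tilde P\doteq\mathbb E[Q_{\tau+1}\mid U,Z_{\le\tau}].
$$

It is a finite mixture of members of $\mathcal P$, so $\tilde P\in\mathcal P$ by convexity. Using fresh randomness, draw $\tilde Z_1,\dots,\tilde Z_m$ i.i.d. from $\tilde P$, and put $U'\doteq A(\tilde Z_1,\dots,\tilde Z_m)$.

Then $U'$ is $\tau$-admissible, and it is independent of $Z_{\tau+1}$ given $(U,Z_{\le\tau})$. The guarantee of $A$ yields

$$
v(U')=\mathbb EL_{\tilde P}(U')\le\mathbb EL_{\tilde P}(U)+\epsilon=v(U)+\epsilon.
$$

Given $Z_{\le\tau}$, we have the Markov chain $U_0\to U\to(\tilde Z_1,\dots,\tilde Z_m)\to U'$. Given also $U$, the $\tilde Z_a$ are independent copies of $Z_{\tau+1}$. Therefore

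$$
\Phi_\tau(U')\le I(U;\tilde Z_1,\dots,\tilde Z_m\mid Z_{\le\tau})\le m\,I(U;Z_{\tau+1}\mid Z_{\le\tau})\le\frac mb\,\Phi_t(U).
$$

**Step 4: removing the dependence on $U_0$.** Starting from $U_0$, apply Steps 2 and 3 a total of $k$ times. This gives $t\le kb$ and a $t$-admissible $U$ with

$$
v(U)\le v(U_0)+k\epsilon,\qquad\Phi_t(U)\le(m/b)^k\log|\mathcal H|.
$$

Apply Step 2 once more to obtain $\tau<(k+1)b\le n$. Using fresh randomness, draw $\hat U$ from the conditional law of $U$ given $Z_{\le\tau}$. This rule uses only the prior and $\tau$ observations.

The Kullback–Leibler divergence between the laws of $(Z_{\le\tau+1},U)$ and $(Z_{\le\tau+1},\hat U)$ is the left side of (1). By Pinsker's inequality,

$$
v(\hat U)\le v(U_0)+k\epsilon+\sqrt{(m/b)^k\log|\mathcal H|/(2b)}.
$$

To produce $\hat h_i$, apply this rule to a uniformly chosen ordered selection of $\tau$ observations other than the $i$-th. For uniform $i$, the selected indices followed by $i$ are distributed as the first $\tau+1$ entries of a uniform permutation. Hence $\frac1n\sum_i\mathbb EL_{P_i}(\hat h_i)=v(\hat U)$, which proves the first claim.

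The second claim follows from $\mathbb EL_{\bar P}(\hat U)=\frac1n\sum_i\mathbb EL_{Q_i}(\hat U)\le\tau/n+v(\hat U)$. ∎

### Proof of Corollary 4.2

Take $b=3m$ in Theorem 4.1, and note that $3^{-k}\log|\mathcal H|\le1$. ∎

### Proof of Theorem 4.3

**Step 1: the secrets.** Let $\mathbb F$ be the field with $q$ elements, where $q$ is the power of two in $[n,2n)$. Fix distinct points $\xi_1,\dots,\xi_n\in\mathbb F$. Put $D_0\doteq1$ and, for $j\in[k]$,

$$
e_j\doteq1+\lceil D_{j-1}/r\rceil,\qquad D_j\doteq D_{j-1}+ne_j.
$$

A *secret* is a tuple $s=(w^0,w^1,\dots,w^k)$, where $w^0\in\mathbb F$ and $w^j=(w^j_1,\dots,w^j_n)$ with $w^j_i\in\mathbb F^{e_j}$. Its prefix $s^{<j}\doteq(w^0,\dots,w^{j-1})$ consists of $D_{j-1}$ field elements.

Split this prefix into $\lceil D_{j-1}/r\rceil$ blocks of length at most $r$, and read each block as a polynomial of degree less than $r$. Let $c^j_i(s)\in\mathbb F^{e_j}$ list $w^0$ first, followed by the values of these polynomials at $\xi_i$. By interpolation,

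$$
\text{any }r\text{ of the vectors }c^j_1(s),\dots,c^j_n(s)\text{ determine }s^{<j}.\tag{2}
$$

The *line* of source $i$ in layer $j$ is the map $\varphi^j_i(s)$ given by

$$
\varphi^j_i(s;t)\doteq w^j_i+t\,c^j_i(s),\qquad t\in\mathbb F.
$$

It depends only on $w^0,\dots,w^j$.

We have $D_1=2n+1\le3n$. For $j\ge2$, the inequalities $D_{j-1}\ge2n$ and $n/r\ge2$ give

$$
D_j\le(1+n/r)D_{j-1}+2n\le(2n/r)D_{j-1}.
$$

There are $q^{D_k}$ secrets, which gives the stated bound on $\log|\mathcal H|$ for the class defined next.

**Step 2: the learning problem.** There are two kinds of input:

- *hints* $(i,t,v^1,\dots,v^k)$, where $i\in[n]$, $t\in\mathbb F$ and $v^j\in\mathbb F^{e_j}$;
- *queries* $(j,i,t,\rho)$, where $j\in[k]$ and $\rho:\mathbb F^{e_j}\to\{0,1\}$ is any function.

Let $\mathcal H$ contain one classifier $h_s$ per secret. It equals $0$ on hints, and $h_s(j,i,t,\rho)\doteq\rho(\varphi^j_i(s;t))$ on queries.

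The distribution $P_{s,i}$ first draws $t$ uniformly. With probability $1/2$ it emits the hint with $v^j=\varphi^j_i(s;t)$ for all $j$. Otherwise it emits a query $(j,i,t,\rho)$ with $j$ and $\rho$ uniform. The label is always given by $h_s$. Let $\mathcal P$ be the convex hull of all the $P_{s,i}$.

**Step 3: the lower bound under drift.** Draw $s$ uniformly and take $P_i=P_{s,i}$, so that $L_{\bar P}(h_s)=0$. Let $t_i$ be the value of $t$ in the $i$-th observation. Give the learner every $t_i$ and every $v^j_i\doteq\varphi^j_i(s;t_i)$. The actual data can be simulated from this information.

For fixed $t_1,\dots,t_n$, the map $s\mapsto(w^0,(v^j_i)_{i,j})$ is a bijection, because the equations $w^j_i=v^j_i-t_ic^j_i(s)$ can be solved one layer at a time. So $w^0$ is uniform given the learner's information, and together they determine $s$.

For $t\ne t_i$, the first coordinate of

$$
\varphi^j_i(s;t)=v^j_i+(t-t_i)\,c^j_i(s)
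$$

is an injective function of $w^0$. Hence $\varphi^j_i(s;t)$ is conditionally uniform on a set $S$ of $q$ vectors. Any prediction at $(j,i,t,\rho)$ therefore errs with conditional probability at least

$$
\frac12-\Big|\frac1q\sum_{v\in S}\rho(v)-\frac12\Big|.
$$

By Cauchy–Schwarz, the average of this quantity over $\rho$ is at least $\frac12(1-q^{-1/2})$. Thus every data-dependent classifier satisfies

$$
\mathbb EL_{P_i}(\hat h_i)\ge\tfrac14(1-q^{-1})(1-q^{-1/2})\ge\frac14-\frac1{2\sqrt n}.
$$

**Step 4: the i.i.d. learner.** Put $m'\doteq\lfloor m/2\rfloor$, so that $m'\ge\max\{r,m/3\}$. Consider all tuples $(T_1,\dots,T_k)$ in which each $T_j$ is a set of at most $2r$ hints among the first $m'$ observations. A secret $s$ is *compatible* with the tuple if, for every $j$, each hint $(i,t,v^1,\dots,v^k)\in T_j$ satisfies $v^j=\varphi^j_i(s;t)$.

Form a list $\mathcal C$ with one compatible secret for every tuple that has one. Return the empirical risk minimizer $\hat h$ over $\mathcal C$ on the next $m'$ observations. Since $|\mathcal C|\le(em/(2r))^{2rk}$, Hoeffding's maximal inequality gives

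$$
\mathbb EL_P(\hat h)\le\mathbb E\min_{s'\in\mathcal C}L_P(h_{s'})+\sqrt{\frac{kr\log(em/(2r))}{m'}}.\tag{3}
$$

**Step 5: the list contains a good secret.** Fix $P=\sum_{s,i}\lambda_{s,i}P_{s,i}$ and an optimal hypothesis $h_{s^\star}$. Put

$$
a^j_i\doteq\sum_s\lambda_{s,i}\,\mathbb I[\varphi^j_i(s)=\varphi^j_i(s^\star)],\qquad\text{so that }\sum_ia^j_i\le1.
$$

Distinct lines agree at no more than one value of $t$, and a uniform $\rho$ separates two distinct vectors with probability $1/2$. So, for any $s'$, the quantity

$$
\frac1{4k}\sum_{j,s,i}\lambda_{s,i}\,\mathbb I[\varphi^j_i(s)\ne\varphi^j_i(s')]
$$

lies between $L_P(h_{s'})$ and $L_P(h_{s'})+1/(4q)$. Comparing its values at $s'$ and $s^\star$ gives

$$
L_P(h_{s'})-L_P(h_{s^\star})\le\frac1{4q}+\frac1{4k}\sum_{j=1}^k\sum_{i=1}^na^j_i\,\mathbb I[\varphi^j_i(s')\ne\varphi^j_i(s^\star)].\tag{4}
$$

For the analysis, extend the first $m'$ observations to an infinite i.i.d. sequence. Examine its first $N$ terms, where $N$ is an independent Poisson variable with mean $m'/2$. By Chebyshev's inequality, $\mathbb P[N>m']\le2/m'$.

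Split $\mathbb F$ into two equal halves. Call a hint *$(i,j)$-good* if it was generated by a component $P_{s,i}$ with $\varphi^j_i(s)=\varphi^j_i(s^\star)$. Call source $i$ *pinned* in layer $j$ if the first $N$ terms contain an $(i,j)$-good hint with $t$ in each half. Let $N_j$ count the pinned sources in layer $j$, and let $B_j\le1$ be the sum of $a^j_i$ over the other sources.

Suppose that $N\le m'$. Let $T_j$ consist of two such hints for each of $\min\{r,N_j\}$ pinned sources. The secret $s^\star$ is compatible with this tuple, so $\mathcal C$ contains a compatible secret $s'$. Two values determine a line, so $\varphi^j_i(s')=\varphi^j_i(s^\star)$ for every selected pair $(i,j)$.

Let $J$ be the largest layer with $N_J\ge r$, or $J=0$ if there is none. The layers contribute to the double sum in (4) as follows.

- Layers $j<J$ contribute nothing. Indeed, $r$ of the slopes $c^J_i$ agree, so $s'$ and $s^\star$ have the same prefix by (2).
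- Layer $J$ contributes at most $1$.
- A layer $j>J$ contributes at most $B_j$, because all its pinned sources were selected.

It follows that

$$
\mathbb E\min_{s'\in\mathcal C}L_P(h_{s'})-L_P(h_{s^\star})\le\frac2{m'}+\frac1{4q}+\frac1{4k}+\frac1{4k}\sum_{j=1}^k\mathbb E\big[B_j\,\mathbb I[N_j<r]\big].\tag{5}
$$

**Step 6: the weight of the unpinned sources.** Fix $j$. The numbers of $(i,j)$-good hints, over all sources $i$ and both halves, are independent Poisson variables with means $x_i\doteq m'a^j_i/8$. So the sources are pinned independently, with probabilities $\pi_i=(1-e^{-x_i})^2$. We have

$$
x_i(1-\pi_i)\le2x_ie^{-x_i}\le2(1-e^{-x_i})=2\sqrt{\pi_i}.
$$

By Cauchy–Schwarz,

$$
\mathbb EB_j=\frac8{m'}\sum_ix_i(1-\pi_i)\le\frac{16}{m'}\sqrt{n\,\mathbb EN_j}.
$$

If $\mathbb EN_j\le2r$, this is at most $16\sqrt{2nr}/m'$. Otherwise, since $\operatorname{Var}N_j\le\mathbb EN_j$, Chebyshev's inequality gives $\mathbb P[N_j<r]\le4/\mathbb EN_j\le2/r$. In both cases,

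$$
\mathbb E\big[B_j\,\mathbb I[N_j<r]\big]\le\frac{16\sqrt{2nr}}{m'}+\frac2r.
$$

Substituting into (5), and using (3) together with $q,m'\ge r$, proves the bound on $\mathcal E^{\rm iid}_m$. ∎

### Proof of Corollary 4.4

Put $K\doteq n/m$. The assumptions give $\Lambda\ge2\log n\ge2\log K$ and $n\ge K\ge C_0\Lambda^2\ge C_0$. We take $C_0$ sufficiently large throughout.

*Lower bound.* Let $k=\lceil2\Lambda/\log K\rceil\le3\Lambda/\log K$ and $b=\lceil m\sqrt K\rceil$. Then $k+1\le\Lambda$, so $(k+1)b\le2\Lambda m\sqrt K\le n$. Also, $(m/b)^k\log M\le K^{-k/2}e^\Lambda\le1$. Theorem 4.1 gives

$$
\mathcal E^{\rm dr}_n\le k\,\mathcal E^{\rm iid}_m+(2b)^{-1/2}\le k\,\mathcal E^{\rm iid}_m+\tfrac1{10}.
$$

Hence $\mathcal E^{\rm dr}_n\ge1/5$ forces $\mathcal E^{\rm iid}_m\ge\log K/(30\Lambda)$.

*Upper bound.* Apply Theorem 4.3 with

$$
k=1+\Big\lfloor\frac{\Lambda}{12\log K}\Big\rfloor\le\Lambda,\qquad r=\Big\lceil\frac m{Kk^2}\Big\rceil.
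$$

Since $m/K\ge C_0\Lambda^3$, we have $k\le r\le2m/(Kk^2)\le m/2$. Thus $\sqrt{nr}/m\le\sqrt2/k$ and $1/r\le1/k$. Since $k\le\sqrt K$, we also have

$$
\frac{kr\log(em/r)}m\le\frac2{k^2}\cdot\frac{\log(eK^2)}{\sqrt K}\le\frac2{k^2}.
$$

So $\mathcal E^{\rm iid}_m\le C/k\le12C\log K/\Lambda$, while $\mathcal E^{\rm dr}_n\ge1/5$. Finally, $2n/r\le2K^2k^2\le K^3$, and therefore

$$
\log|\mathcal H|\le3n\log(2n)\,K^{3(k-1)}\le n^{3/2}e^{\Lambda/4}\le e^\Lambda=\log M.\qquad∎
$$

### Proof of Corollary 4.5

Write $n=\lfloor m^\beta\rfloor$. For the upper bound, take $k=\lfloor\omega\rfloor+1$ and $b=\lfloor n/\log n\rfloor$ in Theorem 4.1. The square of the remainder is at most $m^{\zeta-\beta-k(\beta-1)+o(1)}$, which tends to zero because $k>\omega$.

For the lower bound, take $k=\lceil\omega/2\rceil$. Since $2(k-1)<\omega$, there is a $\delta\in(0,2-\beta)$ with $\beta+(k-1)(2\beta-2+\delta)<\zeta$. Apply Theorem 4.3 with $r=\lceil m^{2-\beta-\delta}\rceil$. For large $m$ we get $\log|\mathcal H|\le m^\zeta$, together with $\mathcal E^{\rm dr}_n\ge1/4-o(1)$ and $\mathcal E^{\rm iid}_m\le1/(4k)+o(1)$. Hence $\kappa\ge k$. ∎

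### The construction for Theorems 4.6 and 4.7

Fix a nonempty set $\mathcal D$ of positive integers, called *levels*, and weights $\gamma_d\in(0,1]$ for $d\in\mathcal D$.

A *secret* of level $d$ is a function $s:\{0,1\}^d\to\mathbb F_2^d$. Put $\sigma(s)\doteq\sum_us(u)\in\mathbb F_2^d$. For $i\in[d]$ and $t\in\{0,1\}$, let $s_{i,t}$ be the restriction of $s$ to the half-cube $\{u:u_i=t\}$.

The inputs of level $d$ are of two kinds:

- *queries* $(d,a)$, where $a\in[d]$;
- *hints* $(d,i,t,g)$, where $g$ is any function from $\{u:u_i=t\}$ to $\mathbb F_2^d$. Each hint comes in a *marked* and an *unmarked* copy.

A hint *fits* a secret $s$ of its level if $g=s_{i,t}$. Two hints with equal $(d,i)$ and opposite $t$ form a *complementary pair*. Such a pair fits exactly one secret.

The class $\mathcal H$ consists of $h_0\equiv1$ and one classifier $h_s$ per secret. For $s$ of level $d$, put $h_s(d,a)\doteq\sigma(s)_a$. Let $h_s$ equal $0$ on the marked hints of level $d$ that do not fit $s$, and $1$ on all remaining inputs.

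For $s$ of level $d$ and $i\in[d]$, the distribution $P_{s,i}$ draws a fair bit $t$ and emits

- a uniform query of level $d$, with probability $\gamma_d/4$;
- the marked hint $(d,i,t,s_{i,t})$, with probability $3\gamma_d/4$;
- the unmarked copy of that hint, with probability $1-\gamma_d$.

The label is given by $h_s$. In particular, every emitted hint has label $1$.

Let $\mathcal P$ consist of all countable mixtures of the $P_{s,i}$. It is convex. To see that it is closed, take a sequence in $\mathcal P$ converging to a distribution, and pass to a subsequence along which every mixture weight converges. Each observation is charged by only finitely many $P_{s,i}$. So the limit is the mixture with the limiting weights, and these must sum to one.

**Lemma A.1.** *For this pair $(\mathcal P,\mathcal H)$:*

*(a) $\mathcal E^{\rm dr}_n\ge3\gamma_d/32$ whenever $d\in\mathcal D$ and $n\le d$;*

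*(b) $\mathcal E^{\rm iid}_m\le C\big(m^{-1/2}+\sup_{d\in\mathcal D}\gamma_d\min\{1,\sqrt d/m\}\big)$ for all $m\ge1$.*

*Proof of (a).* Draw $s$ uniformly at level $d$, and take $P_i=P_{s,i}$ for $i\le n$. Then $L_{\bar P}(h_s)=0$.

Condition on the types of the observations, the bits $t_i$ and the queried coordinates, all of which are independent of $s$. Choose $u\in\{0,1\}^d$ with $u_i=1-t_i$ for all $i\le n$. No observed hint depends on $s(u)$, so $\sigma(s)$ is uniform given the hints. Consequently, each coordinate of $\sigma(s)$ that was not queried is a fair bit given all the data.

A fixed coordinate is queried with probability at most $n\gamma_d/(4d)\le1/4$. Counting only errors on queries, every data-dependent classifier has

$$
\mathbb EL_{P_i}(\hat h_i)\ge\frac{\gamma_d}4\cdot\frac34\cdot\frac12=\frac{3\gamma_d}{32}.
$$

*Proof of (b).* We may assume $m\ge2$. Put $m'\doteq\lfloor m/2\rfloor$. Let the list $\mathcal C$ contain the index $0$ and every secret that fits a complementary pair among the first $m'$ observations. Then $|\mathcal C|\le(m')^2$. The learner returns $h_{\hat s}$, where $\hat s$ minimizes the empirical risk over $\mathcal C$ on the next $m'$ observations.

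**Step 1: heavy and light secrets.** Fix $P=\sum\lambda_{s,i}P_{s,i}$. Let $\lambda_s\doteq\sum_i\lambda_{s,i}$, and let $\nu_d$ be the total weight of level $d$. Put $f_s\doteq l(\cdot,h_s)-l(\cdot,h_0)$ and $f_0\doteq0$. Write $Pf$ for the mean of $f$, and $\hat Pf$ for its empirical mean on the second group of observations.

Let $s$ have level $d$. Then $f_s$ vanishes outside the queries and marked hints of that level, so $Pf_s^2\le\gamma_d\nu_d$.

Any other secret $s'$ of level $d$ differs from $s$ at some vertex, and a hint generated by $s'$ displays that vertex with probability $1/2$. On queries we have $f_s\ge-1$. Therefore

$$
Pf_s\ge\frac{3\gamma_d}8(\nu_d-\lambda_s)-\frac{\gamma_d\nu_d}4=\frac{\gamma_d}8(\nu_d-3\lambda_s)\ge-\frac{\gamma_d\lambda_s}4.\tag{6}
$$

Call $s$ *heavy* if $\lambda_s>\nu_d/6$, and *light* otherwise. Each level has at most five heavy secrets, so $\sum_{s\text{ heavy}}Pf_s^2\le5$. By (6), every light secret satisfies $Pf_s\ge\gamma_d\nu_d/16\ge Pf_s^2/16$.

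**Step 2: choosing from the list.** Define

$$
W\doteq\sup_{s\text{ heavy or }s=0}|Pf_s-\hat Pf_s|,\qquad
V\doteq\max_{s\in\mathcal C:\ s\text{ light or }s=0}(Pf_s-2\hat Pf_s).
$$

Summing variances gives $\mathbb EW\le\sqrt{5/m'}$.

For light $s$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Pe^{-f_s/32}\le1-Pf_s/64$. Hence

$$
\mathbb E\exp\Big\{\frac{m'}{64}\big(Pf_s-2\hat Pf_s\big)\Big\}\le1.
$$

The list is independent of $\hat P$. Summing over it and applying Jensen's inequality yields $\mathbb EV\le128\log(m')/m'$.

It suffices to compete with a comparator $s^\star$ that is either $0$ or satisfies $Pf_{s^\star}<0$. In the latter case $s^\star$ is heavy. Let $s^\circ$ equal $s^\star$ if $s^\star\in\mathcal C$, and $0$ otherwise.

By the choice of $\hat s$, we have $\hat Pf_{\hat s}\le0$ and $\hat Pf_{\hat s}\le Pf_{s^\circ}+W$. The first inequality implies $Pf_{\hat s}\le\hat Pf_{\hat s}+V+W$, whether $\hat s$ is heavy, light or $0$. Thus

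$$
\mathbb E[Pf_{\hat s}]-Pf_{s^\star}\le\mathbb EV+2\,\mathbb EW+|Pf_{s^\star}|\;\mathbb P[s^\star\notin\mathcal C].\tag{7}
$$

**Step 3: finding the comparator.** The last term vanishes if $s^\star=0$, so let $s^\star$ be a heavy secret of level $d$. Extend the first group of observations to an infinite i.i.d. sequence. Each term is a hint generated by $s^\star$ with probability at least $3\lambda_{s^\star}/4$. These hints have i.i.d. indices in $[d]$ and independent fair bits.

By Maclaurin's inequality, the probability that $p$ such indices are distinct is largest for the uniform law, so it is at most $e^{-p(p-1)/(2d)}$. Summing over $p\ge0$, the first repeated index occurs after at most $2+\sqrt{\pi d/2}\le4\sqrt d$ hints in expectation.

The repetition gives a complementary pair with probability $1/2$, independently of the indices. Restart after each failure. By Wald's identity, such a pair appears within $8\sqrt d$ hints, and hence within $11\sqrt d/\lambda_{s^\star}$ observations, in expectation. Markov's inequality and (6) give

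$$
|Pf_{s^\star}|\;\mathbb P[s^\star\notin\mathcal C]\le\frac{\gamma_d\lambda_{s^\star}}4\min\Big\{1,\frac{11\sqrt d}{\lambda_{s^\star}m'}\Big\}\le\gamma_d\min\Big\{1,\frac{3\sqrt d}{m'}\Big\}.
$$

Substituting into (7) and taking the supremum over $s^\star$ proves (b). ∎

### Proof of Theorem 4.6

Take $\mathcal D=\{1,2,\dots\}$ and $\gamma_d=d^{-\alpha/2}$. For every $d$,

$$
\gamma_d\min\{1,\sqrt d/n\}\le\gamma_d(\sqrt d/n)^\alpha=n^{-\alpha}.
$$

Since $\alpha\le1/2$, Lemma A.1(b) gives $\mathcal E^{\rm iid}_n\le Cn^{-\alpha}$. Lemma A.1(a), with $d=n$, gives $\mathcal E^{\rm dr}_n\ge\frac3{32}n^{-\alpha/2}$. The other two bounds follow from Proposition 3.1:

$$
\mathcal E^{\rm iid}_n\ge\tfrac12\,\mathcal E^{\rm dr}_{n^2}\ge\tfrac3{64}\,n^{-\alpha},\qquad
\mathcal E^{\rm dr}_n\le2\,\mathcal E^{\rm iid}_{\lfloor\sqrt n\rfloor}\le Cn^{-\alpha/2}.\qquad∎
$$

### Proof of Theorem 4.7

Take $\mathcal D=\{d\}$ and $\gamma_d=1$. The credal set is finitely generated, and both risk bounds follow from Lemma A.1.

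The $d$ queries are shattered, because $\sigma$ is surjective. No shattered set contains an unmarked hint, since every hypothesis labels it $1$. On the remaining inputs, each $h_s$ takes the value $1$ at most $3d$ times: on $2d$ marked hints and on at most $d$ queries. Hence no hypothesis labels $3d+2$ of these inputs with exactly one zero, and the VC dimension is at most $3d+1$. ∎
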